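\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\dist}{\mathcal{D}}
\newcommand{\un}{\mathsf{un}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\head}[1]{\smallskip\noindent{\em #1.}}
\newcommand{\Head}[1]{\smallskip\noindent{\bf #1.}}

\title{From Two-sided Partial-observation Games to\\ Games with Probabilistic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the games with probabilistic uncertainty of Chatterjee, Chmelik and Majumdar, a controller reads the state through a noisy sensor, while its adversary sees the true state and all moves. For an adversary who does not see the readings, they reduce these games to two-sided partial-observation games, but their converse reduction starts only from POMDPs. We prove a converse for all two-sided games whose safety or parity objective is visible to the adversary. For every fixed $J\geq 1$, a polynomial-time reduction turns the value $v$ into exactly $(1+Jv)/(J+1)$ and preserves almost-sure winning, also under finite memory. Its sensor reports one bit, with state-dependent error probabilities below any fixed positive bound. For safety games of bounded horizon we classify all noise channels. Either the channel amounts to a partition and yields only one-sided games, or it supports the same simulation up to an inverse-polynomial error. Independent bit flips with probability in $(0,1/2)$ are of the second kind. It follows from the exact reduction that finite-memory synthesis for almost-sure coB\"uchi objectives is undecidable against this adversary, if his memory is unrestricted. We also show that no polynomial-time reduction between the two kinds of safety games, in this direction, preserves positive winning.
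\end{abstract}

\section{Introduction}

A controller learns about the system it governs from sensors, and sensors make mistakes. Controller synthesis is commonly modeled as a game on a finite graph, in which Player~1 (the controller) must enforce a specification against Player~2 (the disturbance). The classical way to limit the knowledge of a player is \emph{partial observation}: the player sees only the class of the current state in a fixed partition~\cite{Reif84,CDHR07}. A game is \emph{one-sided} if only Player~1 is limited in this way, and \emph{two-sided} if both players may be. Two-sided games are harder, since each player must reason about what the other one knows~\cite{BGG17,GS09}.

Chatterjee, Chmelik and Majumdar~\cite{CCM12} proposed \emph{games with probabilistic uncertainty} as a more direct model of sensors. Player~1 receives a random reading of the state, for instance the state with some bits flipped, and Player~2 sees the true state and all moves. They consider two adversaries. For the \emph{all-powerful} one, who also sees the readings, they give a reduction to one-sided games. For the other one they give a reduction to two-sided games. Their reduction in the opposite direction starts from partially observable Markov decision processes (POMDPs), which have no adversary at all.

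This leaves a wide gap for the second adversary. He knows the entire history of states and moves, and misses only noise that does not enter the transition function. One may therefore hope to replace the two-sided games in the upper bound by a simpler class.

Our main contribution is to show that, for values and almost-sure winning, this is impossible. Call an objective \emph{visible} if Player~2 observes the priority of the current state (or, for safety, whether it is safe). The games produced in~\cite{CCM12} have visible objectives. We prove the following.
\begin{enumerate}
\item Every two-sided game with a visible safety or parity objective is simulated by a game with probabilistic uncertainty whose sensor reports one bit, with state-dependent error at most $\varepsilon$. The optimal probability of losing is multiplied by exactly $J/(J+1)$. For fixed $J$ the construction is polynomial in the game and in $1/\varepsilon$ (Theorem~\ref{thm:exact}).
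\item Suppose that every coordinate of the state is read through a fixed channel. The two adversaries give the same value in all such games if and only if any two rows of the channel are equal or have disjoint supports. Every other channel simulates all two-sided safety games of bounded horizon, up to an inverse-polynomial error (Theorem~\ref{thm:channels}). This covers the bit-flip model that motivates~\cite{CCM12}.
\item The two adversaries are separated by decidability. The existence of a pure finite-memory almost-sure winning strategy for a coB\"uchi objective is in EXPTIME against the all-powerful adversary, by~\cite{CDNV14}. Against the other adversary, with unrestricted memory, it is undecidable (Theorem~\ref{thm:memory}).
\end{enumerate}
The first result is tight in two respects (Theorem~\ref{thm:limits}). In polynomial time, the factor $J/(J+1)$ cannot be raised to~$1$ for safety objectives, and the sensor cannot be given full support for B\"uchi objectives.

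The closest earlier result is the reduction from POMDPs in~\cite{CCM12}. Its sensors are on the trivial side of our classification, so they cannot give more than one-sided games. An equivalence in a similar spirit, where the uncertainty concerns the transition probabilities, relates robust POMDPs to partial-observation games~\cite{LRAZK26}.

Our tools come from cryptography. We compute on a secret-shared state by oblivious transfer, as in~\cite{GMW87,Kil88}, and deter cheating by secret checks, as in~\cite{Reif84,AL07}. Oblivious transfer from noise is due to Cr\'epeau and Kilian~\cite{CK88}. The protocol of Section~\ref{sec:channels} is assembled from~\cite{Cre97,CMW04}, the reversal of~\cite{WW06} and leftover hashing~\cite{ILL89}, and the masking step follows~\cite{Wyn75,ISW03}. What we add is a way to run such a computation inside a zero-sum game with polynomially many states, all seen by the adversary. In the first result it runs forever and accumulates no error.

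\section{Games with Probabilistic Uncertainty}\label{sec:gpu}

We write $\dist(A)$ for the probability distributions on a finite set $A$. Probabilities in the input are rationals in binary, and $|G|$ is the size of the explicit description of a game $G$.

\head{Game structures} A game with probabilistic uncertainty has finite sets $L$ of locations, $\Sigma_I$ and $\Sigma_O$ of letters, and $C$ of readings. It also has an initial location, a transition function $\Delta:L\times\Sigma_I\times\Sigma_O\to\dist(L)$, and a \emph{sensor} $\un:L\to\dist(C)$. In~\cite{CCM12} one has $C=L$. This makes no difference, since readings can be named by locations, after adding unreachable ones if necessary.

In a round at location $\ell$, Player~1 (she) receives a reading drawn from $\un(\ell)$ and plays $a\in\Sigma_I$. Player~2 (he) sees $\ell$ and $a$ and plays $b\in\Sigma_O$, which Player~1 sees. The next location is drawn from $\Delta(\ell,a,b)$. An all-powerful Player~2 also sees the readings. \emph{Unless stated otherwise, Player~2 is not all-powerful.}

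\head{Strategies and probability measure} A strategy is a randomized transducer with countable private memory, which reads what its player sees and outputs that player's letters. By Kuhn's theorem this is equivalent to a map from observed histories to distributions on letters. A strategy is \emph{finite-memory} if its memory is finite, and \emph{pure} if it does not randomize.

Each reading is drawn once and can then be remembered. This is the measure of the product game in~\cite[Section~4]{CCM12}, and it matches the informal description there. The inductive formula in Section~2 of the arXiv version, read literally, draws the whole observed history afresh in each round. We do not consider that variant.

\head{Objectives and values} A \emph{safety} objective requires that no unsafe location is visited. A \emph{parity} objective requires that the least priority visited infinitely often is even. \emph{B\"uchi} and \emph{coB\"uchi} objectives have priorities $\{0,1\}$ and $\{1,2\}$. We treat reachability as a B\"uchi objective with absorbing targets. To \emph{cut off} a safety game after $T$ rounds is to add a round counter and declare everything entered later safe. The result has \emph{horizon} $T$.

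Let $\loss_G(\alpha,\beta)$ be the probability that the objective is violated under strategies $\alpha$ and $\beta$. The \emph{value} is $\val(G)=1-\inf_\alpha\sup_\beta\loss_G(\alpha,\beta)$. A strategy $\alpha$ is \emph{almost-sure winning} if $\loss_G(\alpha,\beta)=0$ for all $\beta$, and \emph{positive winning} if $\loss_G(\alpha,\beta)<1$ for all $\beta$.

\head{Sensors and channels} A \emph{one-bit sensor with error at most $\varepsilon$} assigns to every location a bit and an error probability in $[0,\varepsilon]$. The reading is the bit, flipped with that probability.

A \emph{channel} is a map $W:X\to\dist(Y)$ with $X,Y$ finite and rational probabilities. Its \emph{rows} are the distributions $W(\xi)$. A \emph{$W$-game} has $L=X^N$ for some $N$, and its sensor passes the $N$ coordinates independently through $W$. A sensor or channel is a \emph{partition} if any two rows are equal or have disjoint supports. It has \emph{full support} if all its probabilities are positive. The channel that flips a bit with a probability in $(0,1/2)$ has full support and is not a partition.

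\section{Partial-observation Stochastic Games}\label{sec:po}

A \emph{(two-sided) partial-observation game} $H$ has a finite set $S$ of states, an initial state $s_0$, alphabets $A_1,A_2$, a transition function $\delta:S\times A_1\times A_2\to\dist(S)$, and observation maps $\obs_1,\obs_2$ on $S$. Rounds are played as above, with public letters, except that Player~$i$ sees only $\obs_i(s)$ of the state $s$. The game is one-sided if $\obs_2$ is injective.

The alternating games of~\cite{CCM12} are a special case. Games with signals and hidden simultaneous actions~\cite{BGG17} fit as well. For these, put into the state the last signals and a fresh uniform key for each player, observed by that player alone, and let the action be the letter plus the key.

An objective is \emph{visible} if $\obs_2(s)$ determines the priority of $s$, or whether $s$ is safe. For safety and reachability this is no restriction, since the play is decided at the first unsafe or target state.

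\Head{Simulations} A game $G$ \emph{simulates} a game $H$ with \emph{factor} $\lambda\in(0,1]$ and \emph{error} $\eta$ if the strategies of each player can be lifted from $H$ to $G$ (written $\uparrow$) and projected from $G$ to $H$ (written $\downarrow$) so that
\begin{align}
\loss_G(\alpha\up,\beta)&\leq\lambda\cdot\loss_H(\alpha,\beta\dn)+\eta
&&\text{for all $\alpha$ in $H$ and $\beta$ in $G$,}\label{S1}\\
\loss_G(\alpha,\beta\up)&\geq\lambda\cdot\loss_H(\alpha\dn,\beta)-\eta
&&\text{for all $\alpha$ in $G$ and $\beta$ in $H$.}\label{S2}
\end{align}
Taking suprema and infima shows that $\val(G)$ is within $\eta$ of $1-\lambda+\lambda\val(H)$. The simulation is \emph{exact} if $\eta=0$ and all four maps preserve finite memory. Then Player~1 wins almost surely in $G$ iff she does in $H$, also when one or both players are restricted to finite memory. Under composition, factors multiply and errors at most add.

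Our constructions replace one round by several, in which some letters have no effect. There a lifted strategy plays a fixed letter and ignores the opponent's letter, and a projected strategy feeds the fixed letter to the strategy that it runs. A letter outside the expected range is read as a fixed letter inside it. We use these conventions without further mention.

\begin{lemma}\label{lem:coins}
From a partial-observation game $H$ with a visible objective one can compute in polynomial time a game $H'$, with a visible objective of the same class and all probabilities in $\{0,\frac12,1\}$, that simulates $H$ exactly with factor~$1$. A round of $H$ takes $O(|H|)$ rounds of $H'$ in expectation.
\end{lemma}
\begin{proof}
Let $D$ be the product of all denominators, and take $n\geq1$ with $D\leq2^n\leq2D$. For each $(s,a,b)$, split $\{0,\dots,D-1\}$ into intervals of lengths $D\cdot\delta(s,a,b)(t)$, for $t\in S$. The remaining numbers below $2^n$ form one more interval.

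After $(s,a,b)$, the game $H'$ tosses $n$ fair coins, one per round, as the digits of a number, most significant first. If the number is in the interval of $t$, it then moves to $t$. Otherwise it starts again. It stores the digits tossed so far only while they form a prefix of the left endpoint of some interval. Once they do not, all completions lie in one interval, which it stores instead. Hence there are polynomially many new states. They ignore the letters, are safe, have the largest priority, and give one new observation to both players.

The time spent in the new states is independent of $t$ and of the past. Its law is the same for all $(s,a,b)$, and its mean is at most $2n$. A lifted strategy waits during this time. A projected strategy runs the given strategy for a privately drawn time with this law, which is a single randomized memory update. In both~\eqref{S1} and~\eqref{S2}, the sequence of original states has the same law on the two sides.\qed
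\end{proof}

The following known results are used only in Section~\ref{sec:cons}.

\begin{theorem}[\cite{BGG17,GS09,CDHR07,CDH10,CDNV14,GO10}]\label{thm:known}
\begin{enumerate}
\item Almost-sure reachability and positive safety are 2EXPTIME-hard for two-sided games~\cite{BGG17,GS09}.
\item The following hold for games with signals, which include both models above~\cite{BGG17}. If Player~1 has no positive winning strategy for a safety objective, then Player~2 can force a violation almost surely, by playing uniformly over a set of letters that depends only on the set of states he considers possible. Almost-sure winning for B\"uchi objectives depends only on which transition and signal probabilities are positive.
\item For one-sided games, almost-sure B\"uchi~\cite{CDHR07,BGG17} and almost-sure parity with pure finite-memory strategies of Player~1~\cite{CDNV14} are in EXPTIME. So is positive safety for POMDPs~\cite{CDH10}.
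\item It is undecidable whether a probabilistic automaton accepts finite words with probabilities arbitrarily close to~$1$~\cite{GO10}.
\end{enumerate}
\end{theorem}

\section{Reduction: Partial-observation Games to Whisper Games}\label{sec:whisper}

We first pass to an intermediate model, which isolates what we need from noise.

\Head{Whisper games} A whisper game has finitely many states and probabilistic transitions, and Player~2 sees the state. Its rounds follow a fixed periodic schedule and are of three types. Player~1 sees only what is listed here.
\begin{itemize}
\item \emph{Move.} Player~1 and then Player~2 play public letters, on which the transition may depend.
\item \emph{Show.} Player~1 receives a bit determined by the state.
\item \emph{Whisper.} Player~1 chooses a bit $z$. If the state is \emph{listening}, then Player~2 learns $z$ and the transition may depend on it. If the state is \emph{deaf}, neither happens. Player~1 is not told which case applies.
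\end{itemize}
Vectors are shown and whispered bit by bit.

\Head{Construction} Fix $J\geq1$ and let $\lambda=J/(J+1)$. Let $H$ have a visible objective and probabilities in $\{0,\frac12,1\}$. Thus the successor of $s$ is $g(s,a,b,\omega)$ for some function $g$ and a fair bit $\omega$. We may assume that $s_0$ is safe and that both parities occur in the range of priorities.

Encode each state by a vector with three fields, holding its index and its two observations. The states then lie in a vector space $V$ over $\F$ of dimension $O(\log|S|)$, and $\obs_1,\obs_2$ are restrictions of linear maps $\pi_1,\pi_2$. Extend $g$ to $V$, and extend priorities or safety to all values of $\pi_2$, arbitrarily.

Player~1 will maintain vectors $x_1,\dots,x_J$, one in each of $J$ \emph{lanes}, and the whisper game $G$ stores a vector $y$. Initially $x_j=s_0$ and $y=0$. The first transition of $G$ draws $j^*$ uniformly from $\{0,\dots,J\}$, and this number is stored forever. All lanes $j\neq j^*$ are \emph{audited}. The lane $i=\max(j^*,1)$ is \emph{live}, and the simulated state is $s=x_i+y$. So the live lane is audited only if $j^*=0$. A round of $H$ is simulated by the following \emph{block}.
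\begin{enumerate}
\item The players move, playing $a$ and $b$. The game stores these letters and draws a fair bit $\omega_0$.
\item For each lane $j$, Player~1 whispers a vector $x_j'\in V$ and a bit $\omega_j$.
\item For each lane $j$ and each \emph{row} $(v,w)\in V\times\F$, she whispers a vector. It is \emph{honest} if it equals
\[
g(x_j+v,\,a,\,b,\,\omega_j+w)+x_j'.
\]
The game stores row $(y,\omega_0)$ of the live lane as $y'$.
\item For each lane $j$, she whispers a value of $\pi_2$. It is honest if it equals $\pi_2(x_j')$. The game adds $\pi_2(y')$ to the value of the live lane and stores the sum as $o$.
\item The game shows $\pi_1(y')+\sum_{j\neq i}\pi_1(x_j')$.
\end{enumerate}
The next block uses $x_j'$ and $y'$ in place of $x_j$ and $y$. In particular, honesty depends only on what Player~1 has seen and done.

In an audited lane the game listens to everything, stores $x_j,x_j',\omega_j$, and enters a sink at the first dishonest bit. In a live lane that is not audited, it listens to row $(y,\omega_0)$ and to step~4, and is otherwise deaf.

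The sink is unsafe, or has odd priority. If $j^*=0$, all other states are safe, or have even priority. If $j^*\neq0$, the last state of a block has the safety status or priority of $o$. The remaining states are safe, or have the largest priority. So the class of the objective is unchanged. A state holds $O(J)$ vectors and bits, two letters, $j^*$ and a position in the block. Hence $G$ is computable in polynomial time for fixed~$J$.

In an honest block, put $\omega=\omega_i+\omega_0$ and $s'=g(s,a,b,\omega)$. By linearity,
\begin{equation}\label{eq:inv}
x_i'+y'=s',\qquad o=\pi_2(s'),\qquad\text{and step 5 shows }\ \pi_1(s')+\sum_{j=1}^J\pi_1(x_j').
\end{equation}
The last expression does not depend on which lane is live.

\Head{Mapping of strategies} The strategy $\alpha\up$ takes its moves from $\alpha$, draws all $x_j'$ and $\omega_j$ uniformly and independently, and is honest. It recovers $\pi_1(s')$ by~\eqref{eq:inv} and passes it to $\alpha$. The strategy $\beta\up$ runs $\beta$ on the letters and the values $o$, whatever $j^*$ is. The projections are defined in the next two proofs.

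\begin{lemma}\label{lem:honest}
For all $\alpha$ in $H$ and $\beta$ in $G$ we have $\loss_G(\alpha\up,\beta)=\lambda\cdot\loss_H(\alpha,\beta\dn)$.
\end{lemma}
\begin{proof}
If $j^*=0$, then $\alpha\up$ wins. Suppose that $j^*=i\geq1$. What Player~2 sees in a block is determined by his earlier view, the letters, and
\[
\omega_0,\qquad y',\qquad (x_j',\omega_j)_{j\neq i},\qquad \pi_2(x_i')=\pi_2(s')+\pi_2(y').
\]
For fixed $s,a,b$, the map $(\omega_0,\omega_i,x_i')\mapsto(\omega_0,\omega,y')$ is a bijection. Hence $\omega$, $\omega_0$, $y'$ and $(x_j',\omega_j)_{j\neq i}$ are uniform, mutually independent, and independent of the past and of $a,b$. Among them, only $\omega$ affects $s'$ and the observation passed to $\alpha$.

Let $\beta\dn$ draw $j^*$ uniformly from $\{1,\dots,J\}$. In each round it draws $\omega_0$, $y'$ and $(x_j',\omega_j)_{j\neq i}$ privately, computes $\pi_2(x_i')$ from its observation $\pi_2(s')$, and runs $\beta$ on the resulting block. By induction on the blocks, the play of $H$ under $(\alpha,\beta\dn)$ has the law of the simulated play given $j^*\neq0$. This event has probability $\lambda$.\qed
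\end{proof}

\begin{lemma}\label{lem:cheat}
For all $\alpha$ in $G$ and $\beta$ in $H$ we have $\loss_G(\alpha,\beta\up)\geq\lambda\cdot\loss_H(\alpha\dn,\beta)$.
\end{lemma}
\begin{proof}
The strategy $\alpha\dn$ copies the moves of $\alpha$ and runs $\alpha$ through steps 2--4 privately. If these steps are honest, it takes its new observation $\pi_1(s')$ and shows $\alpha$ the value in~\eqref{eq:inv}. After a dishonest whisper it plays a fixed letter forever.

Consider the play of $H$ under $(\alpha\dn,\beta)$, with its coins $\omega$ and the internal run of $\alpha$. Let $E$ be the event that $\alpha$ is ever dishonest. On $E$, let $j_E$ be the lane of the first dishonest whisper. Draw $j^*$ independently of all this, and in each block set $y=s+x_i$ and $\omega_0=\omega+\omega_i$.

The coin $\omega$ is independent of the past and of the whispers of its block. So $\omega_0$ is a fair bit with the same independence. This is also its law in $G$, where Player~1 receives nothing that depends on $\omega_0$ before step~5. By~\eqref{eq:inv}, as long as $\alpha$ is honest, $\alpha$ and $\beta$ receive the same inputs as they would in $G$. We have thus constructed a run of $G$ under $(\alpha,\beta\up)$, up to and including the first dishonest bit.

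Outside $E$, Player~1 loses in $G$ iff $j^*\neq0$ and she loses in $H$. On $E$, she loses in $G$ whenever $j^*\neq j_E$. Both conditions on $j^*$ have probability $\lambda$, given everything else. Therefore
\[
\loss_G(\alpha,\beta\up)\geq\lambda\Pr(\text{she loses in $H$, and not }E)+\lambda\Pr(E)\geq\lambda\cdot\loss_H(\alpha\dn,\beta).
\]
This is the claim.\qed
\end{proof}

All four maps add only finitely many registers, so $G$ simulates $H$ exactly with factor $\lambda$. For safety objectives, the same proofs apply when $H$ is cut off after $T$ rounds and $G$ after $T$ blocks, with $E$ restricted to these blocks.

\section{Reduction: Whisper Games to Games with a One-bit Sensor}\label{sec:onebit}

Player~1 cannot tell a random bit produced by the transition function from one produced by the sensor. Player~2 sees the first kind and not the second. This suffices to implement a whisper.

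\begin{lemma}\label{lem:onebit}
Let $K\geq1$. Every whisper game is simulated exactly, with factor~$1$, by a game with a one-bit sensor with error at most $1/(K+1)$ and an objective of the same class. This game is computable in time polynomial in $K$ and the size of the whisper game.
\end{lemma}
\begin{proof}
A move state becomes a location with bit $0$, and a show state becomes a location with the shown bit. Both have error $0$. A whisper state becomes a location with bit $0$ and error $0$, followed by $K$ further rounds with the same priority or safety status. In the $t$-th of these rounds:
\begin{itemize}
\item If the state is deaf, the location has bit $0$ and error $1/(K+t)$.
\item If the state is listening, the location has error $0$. Its bit is drawn by the preceding transition and is $1$ with probability $1/(K+t)$. The location keeps the disjunction of these bits.
\end{itemize}
The $K$ readings have the same joint law in both cases. Their disjunction $r$ is a fair bit, since
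\[
\Pr(r=0)=\prod_{t=1}^K\frac{K+t-1}{K+t}=\frac12.
\]
In the last round Player~1 plays a bit $u$. A listening location knows $r$ and takes the transition for the whisper $z=u+r$. A deaf location ignores $u$.

The strategy $\alpha\up$ plays $u=z+r$, where $z$ is the whisper of $\alpha$, and then forgets the readings. At a listening state, $\beta\dn$ hears $z$, draws the $K$ bits itself, and gives $\beta$ these bits and $u=z+r$. At a deaf state it gives $\beta$ a fresh fair bit $u$. This is the correct law, because there $r$ is independent of $z$ and of everything else that Player~2 sees. So~\eqref{S1} holds with equality.

The strategy $\beta\up$ passes to $\beta$ only the original states, the moves, and the bits $z$ at listening states. The strategy $\alpha\dn$ draws the $K$ readings itself, obtains $u$ from $\alpha$, and whispers $u+r$. As the law of the readings does not depend on the state, \eqref{S2} holds with equality. All four maps preserve finite memory.\qed
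\end{proof}

Composing Lemmas~\ref{lem:coins}--\ref{lem:onebit}, with $K=\lceil1/\varepsilon\rceil$, gives our first main result.

\begin{theorem}\label{thm:exact}
Fix $J\geq1$. Let $H$ be a two-sided partial-observation game with a visible safety, B\"uchi, coB\"uchi or parity objective, and let $\varepsilon>0$. In time polynomial in $|H|$ and $1/\varepsilon$ one can compute a game $G$ with probabilistic uncertainty that simulates $H$ exactly with factor $J/(J+1)$. It has an objective of the same class and a one-bit sensor with error at most $\varepsilon$. In particular,
\[
\val(G)=\frac{1+J\cdot\val(H)}{J+1},
\]
and Player~1 wins almost surely in $G$ iff she does in $H$. This equivalence also holds if one or both players are restricted to finite memory.
\end{theorem}

\section{Reduction: Whisper Games to Games over a Fixed Channel}\label{sec:channels}

The sensor of Theorem~\ref{thm:exact} ignores most of the location and is sometimes error-free. We now let a prescribed channel $W$ act on every coordinate of the location. We begin with the case in which hiding the readings has no effect.

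\begin{lemma}\label{lem:partition}
If the sensor is a partition, then the value and the existence of an almost-sure winning strategy are the same against both adversaries.
\end{lemma}
\begin{proof}
A reading determines the row it was drawn from. Given $\alpha$, let $\alpha'$ replace each reading by a fresh private sample from that row and pass it to $\alpha$. Given an all-powerful $\beta$, let $\beta'$ run $\beta$ on readings that it samples itself. Then $\beta'$ is not all-powerful, and $(\alpha',\beta)$ and $(\alpha,\beta')$ induce the same law on plays. Thus $\alpha'$ guarantees against the all-powerful adversary what $\alpha$ guarantees against the other one. The converse is trivial.\qed
\end{proof}

\Head{Transmissions} In the next three lemmas, $W$ is not a partition, and implicit constants depend on $W$. Fix inputs $\xi_0,\xi_1$ whose rows $W_0,W_1$ differ and have intersecting supports. To \emph{transmit} a bit $c$ is to send the pair $(\xi_c,\xi_{1-c})$ through $W$. The result $\zeta$ is \emph{erased} if its two symbols are equal. For a fair bit $c$, let $P(c\mid\zeta)$ be the posterior probability.

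Whichever bit is sent, an erasure has probability $q=\sum_yW_0(y)W_1(y)>0$, and it leaves $P(c\mid\zeta)=1/2$. The two rows are not proportional, so $W_0(y)W_1(y')\neq W_1(y)W_0(y')$ for some $y,y'$. Hence $q<1$, and the mean $h$ of $-\log_2P(c\mid\zeta)$, given that $\zeta$ is not erased, is less than~$1$. We can therefore fix rationals with
\begin{equation}\label{eq:rates}
q^2+(1-q^2)h<\kappa_0<\kappa_1<\kappa_2<q+(1-q)h.
\end{equation}

\begin{lemma}\label{lem:gap}
There is a $W$-game with a safety objective whose value is strictly smaller against the all-powerful adversary.
\end{lemma}
\begin{proof}
The game draws fair bits $c_0,c_1$ and enters a location that transmits both. There Player~2 chooses an index $j$. The next location transmits $c_j$ again, and Player~1 must guess $c_j$. The other coordinates of these locations hold only the round number.

Let $P_t$ be the success probability of the maximum-likelihood guess from $t$ transmissions of a fair bit, with ties broken at random. By symmetry it is the same for both values of the bit. So Player~1 achieves $P_2$ if Player~2 does not see the readings. An all-powerful Player~2 chooses $j=1$ exactly when the transmission of $c_1$ was erased, which holds her to $qP_1+(1-q)P_2$. Finally $P_2\geq P_1+q(P_1-\frac12)>P_1$, since one can use the second transmission when the first is erased.\qed
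\end{proof}

A \emph{transmission game} is a game with probabilistic uncertainty in which each location carries a bit, and the reading is a transmission of that bit. We use the following standard fact. A uniformly random $m\times k$ Toeplitz matrix over $\F$ is described by $m+k-1$ bits and maps each fixed nonzero vector to a uniform vector. The same holds for its transpose.

\begin{lemma}\label{lem:ot}
A whisper game with a safety objective and horizon $T$ is simulated with factor~$1$ and error $\eta>0$ by a transmission game with a safety objective. The construction time and the new horizon are polynomial in the size of the game, $T$ and $1/\eta$.
\end{lemma}
\begin{proof}
Let $k$ be a parameter and $m=\lceil\kappa_1k\rceil$. A bit is shown by transmitting it $k$ times, after which Player~1 can decode it with error $2^{-\Omega(k)}$. Locations with nothing to transmit carry the bit $0$. A whisper is replaced by the following protocol, where $\chi=0$ if the state is listening and $\chi=1$ if it is deaf. The new locations inherit the safety status of the state.
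\begin{enumerate}
\item The game draws $2k$ fair bits $c=(c_{t,0},c_{t,1})_{t\leq k}$ and transmits each once.
\item Player~1 announces bits $f_1,\dots,f_k$. These define the vectors $R_j=(c_{t,f_t+j})_{t\leq k}$ for $j\in\F$.
\item The game draws an $m\times k$ Toeplitz matrix $M$ and vectors $\rho_0,\rho_1\in\F^k$, uniformly, and sets $r_j=\langle\rho_j,R_j\rangle$. It shows $M$, $MR_0$, $MR_1$, $\rho_0$, $\rho_1$ and $d=r_0+r_1+\chi$.
\item Player~1 announces a bit $u$. A listening state takes $u+r_0$ as the whisper.
\end{enumerate}
This takes $O(k^2)$ rounds and $O(k)$ bits of storage.

\head{Inequality~\eqref{S1}} To whisper $z$, the strategy $\alpha\up$ draws a fair bit $e$. In each pair $t$ it selects a position $\gamma_t$: the unerased one if exactly one is erased, and a random one otherwise. It announces $f_t=\gamma_t+e$, so that $R_e$ consists of the selected bits. It decodes $R_e$ as described below, and announces $u=z+r_e+ed$.

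To decode, it lists the vectors whose posterior probability, given the selected transmissions, is at least $2^{-\kappa_0k}$. It picks one whose image under $M$ is $MR_e$. A selected transmission is erased with probability $q^2$. So the negative logarithm of the posterior of $R_e$ is a sum of $k$ independent bounded variables of mean $q^2+(1-q^2)h$. By~\eqref{eq:rates} and Hoeffding's inequality, $R_e$ is listed except with probability $2^{-\Omega(k)}$. The list has at most $2^{\kappa_0k}$ members, so another member has the same image with probability at most $2^{\kappa_0k-m}=2^{-\Omega(k)}$.

At a cost of $2^{-\Omega(k)}$ per simulated round, we may therefore replace every decoded value by the true one. Since $r_e=r_0+e(d+\chi)$, we then have
\[
u=z+r_0+e\chi.
\]
A listening state thus obtains $z$. Erasures are independent of $c$, and the selection rule is symmetric. Hence $(\gamma_t)_t$ is uniform and independent of $c$ and $e$. It follows that $c,f,M,\rho_0,\rho_1,e$ are uniform, mutually independent, and independent of $z$ and the past. So $\beta\dn$ can reproduce the view of Player~2. It draws $c,f,M,\rho_0,\rho_1$ itself. It sets $u=z+r_0$ at a listening state, and draws a fair bit $u$ at a deaf state.

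\head{Inequality~\eqref{S2}} The strategy $\beta\up$ passes to $\beta$ only the original states, the moves and the whispers heard. The strategy $\alpha\dn$ generates the readings of shown bits itself. At a whisper it runs $\alpha$ against a private copy of the protocol with $\chi=0$, and whispers $u+r_0$. At a listening state this is exact. At a deaf state the whisper has no effect, so it suffices to show that the views of $\alpha$ for $\chi=0$ and $\chi=1$ are close. We may assume that $\alpha$ receives the data of step~3 without noise.

Condition on the past, on the readings of step~1, on the run of $\alpha$ through step~2, and on $M$. The law of $c$ is then the product $P(c)$ of the $2k$ posteriors. Put $\varphi(c)=(MR_0,MR_1)\in\F^{2m}$. We have $r_0+r_1=\langle\rho,c\rangle$, where $\rho\in\F^{2k}$ is a rearrangement of $(\rho_0,\rho_1)$ and is uniform. The total variation distance between the two views is
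\[
\mathbb{E}_\rho\sum_{\sigma\in\F^{2m}}\Big|\sum_{c:\,\varphi(c)=\sigma}P(c)(-1)^{\langle\rho,c\rangle}\Big|.
\]
Call $c$ \emph{light} if $P(c)\leq2^{-2\kappa_2k}$. The other vectors contribute at most their total posterior mass. On average over the readings, this is the probability that the true $c$ is not light, which is $2^{-\Omega(k)}$ by~\eqref{eq:rates} and Hoeffding's inequality. By the orthogonality of characters and two applications of Cauchy--Schwarz, the light vectors contribute at most
\[
\sum_\sigma\Big(\sum_{c\text{ light},\ \varphi(c)=\sigma}P(c)^2\Big)^{1/2}
\leq2^m\Big(\sum_{c\text{ light}}P(c)^2\Big)^{1/2}
\leq2^{m-\kappa_2k}=2^{-\Omega(k)}.
\]

Coupling round by round gives both inequalities with error $T\cdot2^{-\Omega(k)}$. This is at most $\eta$ for some $k=O(\log(T/\eta))$. The number of states grows by a factor $2^{O(k)}$, which is polynomial.\qed
\end{proof}

It remains to keep the location secret although all its coordinates are read.

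\begin{lemma}\label{lem:mask}
A transmission game with a safety objective and horizon $T$ is simulated with factor~$1$ and error $\eta>0$ by a $W$-game with a safety objective. The construction time is polynomial in the size of the game, $T$ and $1/\eta$.
\end{lemma}
\begin{proof}
Name the locations by vectors in $\F^n$, with $n=O(\log|L|)$. Whenever the transmission game enters $\ell$, the new game draws $B\in\F^k$ and an $n\times k$ Toeplitz matrix $M$, uniformly and afresh. It enters
\[
(\text{the bit carried by }\ell,\ \ B,\ \ M,\ \ \ell+MB).
\]
This tuple determines $\ell$, and inherits its transitions and safety status. Writing each of its bits $c$ as $(\xi_c,\xi_{1-c})$ makes it a word over $X$ of length $O(n+k)$. All other words of this length are unreachable. The initial location has a fixed encoding, known to both players.

Given the readings of $B$, the erased bits of $B$ are fair and independent of each other and of the remaining bits. If the columns of $M$ at the erased positions span $\F^n$, then $\ell+MB$ is uniform given $M$ and these readings. Let $Z$ be the number of erasures. A fixed nonzero vector is orthogonal to all these columns with probability $\mathbb{E}[2^{-Z}]=(1-q/2)^k$. So the readings of the last three components are within total variation distance $2^n(1-q/2)^k$ of a law that does not depend on $\ell$.

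The strategy $\alpha\up$ ignores these readings and $\beta\dn$ draws $B,M$ itself, which gives~\eqref{S1} with no error. The strategy $\beta\up$ uses only $\ell$, and $\alpha\dn$ draws the extra readings from the fixed law. This gives~\eqref{S2} with error $T2^n(1-q/2)^k$, which is at most $\eta$ for some $k=O(n+\log(T/\eta))$. The number of locations is then polynomial.\qed
\end{proof}

\begin{theorem}\label{thm:channels}
Fix a channel $W$ and an integer $J\geq1$.
\begin{enumerate}
\item If $W$ is a partition, then every $W$-game has the same value against both adversaries.
\item Otherwise some $W$-game has different values against the two adversaries. Moreover, let $H$ be a two-sided safety game of horizon $T$, and let $\eta>0$. In time polynomial in $|H|$, $T$ and $1/\eta$ one can compute a $W$-game $G$ with a safety objective that simulates $H$ with factor $J/(J+1)$ and error $\eta$. In particular, $|\val(G)-\val(H)|\leq1/(J+1)+\eta$.
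\end{enumerate}
The degree of the polynomial depends on $W$ and $J$.
\end{theorem}
\begin{proof}
A product of partitions is a partition, so item~1 follows from Lemma~\ref{lem:partition}. The first claim of item~2 is Lemma~\ref{lem:gap}.

For the second claim, apply Lemma~\ref{lem:coins}. The first $T$ rounds of $H$ take $O(|H|T)$ rounds of $H'$ in expectation. By Markov's inequality, cutting off $H'$ after some $T'=O(|H|T/\eta)$ rounds changes every loss by at most $\eta/3$. Apply the construction of Section~\ref{sec:whisper}, cut off after $T'$ blocks. Then apply Lemmas~\ref{lem:ot} and~\ref{lem:mask}, each with error $\eta/3$.\qed
\end{proof}

\section{Consequences and Limits of the Reductions}\label{sec:cons}

By Theorem~\ref{thm:exact}, lower bounds for values and almost-sure winning carry over from two-sided games with visible objectives to games with probabilistic uncertainty. In~\cite{CCM12} the two adversaries have the same decidability frontier. For finite-memory controllers they do not. We transfer the observation of~\cite{CDNV14} that a two-sided game can be a POMDP for Player~2.

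\begin{theorem}\label{thm:memory}
Consider the problem whether Player~1 has a pure finite-memory almost-sure winning strategy in a game with probabilistic uncertainty and a coB\"uchi objective, with no restriction on the memory of Player~2. It is in EXPTIME if Player~2 is all-powerful. Otherwise it is undecidable, even for one-bit sensors with error at most any fixed $\varepsilon>0$. The undecidability also holds for randomized finite-memory strategies.
\end{theorem}
\begin{proof}
For an all-powerful Player~2, storing the reading in the state gives a one-sided game~\cite{CCM12}, and Theorem~\ref{thm:known}(3) applies.

For the other case, take a probabilistic automaton, and let $v$ be the supremum of its acceptance probabilities. In the game $H$, Player~1 has a single letter. Player~2 feeds letters to the automaton and may end a word with $\#$. If the automaton is then in an accepting state, the game visits a state \emph{fault} and restarts the automaton. Otherwise it enters an absorbing state. Player~2 observes only whether the state is \emph{fault}. The objective is to visit \emph{fault} finitely often, and it is visible.

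If $v=1$, Player~2 plays as his $t$-th word one that is accepted with probability at least $1-2^{-t}$. This causes infinitely many faults with positive probability. If $v<1$, each fault is followed by another with probability at most $v$, since he learns nothing while he spells a word. Then Player~1 wins almost surely.

Apply Theorem~\ref{thm:exact} with $J=1$. If $v=1$, Player~1 has no almost-sure winning strategy in $G$. If $v<1$, her lifted strategy is finite-memory and almost-sure winning. It remains to make it pure.

Its only random choices are the bits whispered in step~2 of a block. For these, let her play $u=0$ and adopt the bit $r$ of Lemma~\ref{lem:onebit} as her choice. She remains honest, so she wins if $j^*=0$. If $j^*=1$, these whispers are deaf, so $r$ is a fair bit that Player~2 does not see. The only change is that he sees the letter $0$ in place of an independent fair bit, which does not help him. The result follows from Theorem~\ref{thm:known}(4).\qed
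\end{proof}

We finish with two limits on any reduction of this kind. Table~\ref{tab:summary} collects the results.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item No polynomial-time map from two-sided safety games to safety games with probabilistic uncertainty preserves positive winning. In particular, none gives an exact simulation with factor~$1$.
\item No polynomial-time map from two-sided games with visible B\"uchi objectives to B\"uchi games with full-support sensors preserves almost-sure winning. In particular, none gives an exact simulation, with any factor.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{S1} and~\eqref{S2}, an exact simulation with factor~$1$ preserves positive winning. By Theorem~\ref{thm:known}(1) and the time hierarchy theorem, it suffices to place the two target problems in EXPTIME.

For item~1, Player~2 knows the location and the current letter of Player~1. By Theorem~\ref{thm:known}(2), Player~1 fails to win positively iff she loses almost surely against some fixed strategy that plays uniformly over a set depending only on this pair. There are exponentially many such strategies. Each leaves a POMDP of polynomial size, which Theorem~\ref{thm:known}(3) handles.

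For item~2, Theorem~\ref{thm:known}(2) lets us replace all rows of the sensor by the uniform distribution. The new sensor is a partition. By Lemma~\ref{lem:partition} we may take Player~2 to be all-powerful, and Theorem~\ref{thm:known}(3) applies.\qed
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Sensor & Relation to partial-observation games & Reference\\
\hline
Partition & reduces to one-sided games (values, almost-sure) & Lemma~\ref{lem:partition}\\
One bit, error at most $\varepsilon$ & exact simulation for visible objectives & Theorem~\ref{thm:exact}\\
Any non-partition channel & approximate simulation for bounded-horizon safety & Theorem~\ref{thm:channels}\\
Arbitrary & no exact simulation with factor $1$ for safety & Theorem~\ref{thm:limits}(1)\\
Full support & no exact simulation for B\"uchi & Theorem~\ref{thm:limits}(2)\\
\hline
\end{tabular}
\medskip
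\caption{Polynomial-time simulation of two-sided games when Player~2 is not all-powerful. The two positive results hold with factor $J/(J+1)$ for every fixed $J$.}\label{tab:summary}
\end{table}

\section{Conclusion}

Hiding the sensor readings from an adversary who sees the state is enough to recover two-sided partial observation. Together with~\cite{CCM12}, our reduction makes games with probabilistic uncertainty polynomial-time equivalent to two-sided games with visible safety or parity objectives, for almost-sure winning and for values up to an affine map. For safety games of bounded horizon, every channel other than a partition supports an approximate simulation. We leave open which fixed channels allow an approximate simulation over an infinite horizon, and whether the size of the simulation can be made polynomial in $J$.

\end{document}
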